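\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Moments, Gaussian fluctuations and large deviations\\ of relative entropy of random states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean and the variance of the relative entropy of two independent random states are known for the Hilbert-Schmidt and Bures-Hall ensembles. We study its distribution for all four pairings of these ensembles, with dimension $m$ and parameters $n_1,n_2\geq m$. We first give a finite formula for every moment. We then prove a central limit theorem as $m\to\infty$, with a total variation bound valid for all $n_1,n_2\geq m$. The error is $\mathcal{O}(1/m)$ when $n_2/m$ stays away from one, and its exact order is $(\ln m)^{-3/2}$ when $n_2-m$ is fixed. Finally, when $n_i/m\to c_i<\infty$ with $c_2>1$, we show that upward deviations of fixed size have speed $m^{3/2}$, and we find their rate explicitly.
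\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Ensembles of random states describe a quantum system about which little is assumed. The two that are used most are the Hilbert-Schmidt (HS) and Bures-Hall (BH) ensembles. Since Page's formula for the mean~\cite{Page93}, the entropy of a single such state has been studied in detail~\cite{Wei17,Wei20,HW25}. For a pair of $m\times m$ density matrices, the basic quantity is the relative entropy
\begin{equation}
D=D(\rho||\sigma)=\tr(\rho\ln\rho)-\tr(\rho\ln\sigma),
\end{equation}
which is the optimal error exponent in asymmetric hypothesis testing~\cite{Hiai91}.

We label the HS ensemble by $\theta=0$ and the BH ensemble by $\theta=1$. For a real parameter $n=m+\alpha$ with $\alpha\geq0$, the state is unitarily invariant, and its eigenvalues have a density on the simplex proportional to
\begin{equation}\label{eq:ens}
\prod_{i=1}^{m}\lambda_i^{a-1}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i+\lambda_j)^{\theta}},\qquad a=\alpha+1-\frac{\theta}{2}.
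\end{equation}
This is the parametrization of~\cite{Wei25}. Throughout, $m\geq2$, and $\rho$ and $\sigma$ are independent with parameters $(\theta_1,n_1)$ and $(\theta_2,n_2)$, where $n_i=m+\alpha_i$.

For two HS states, the limiting value of $D$ was found in~\cite{PPZ16} for $n_1=n_2=m$, and by the replica method in~\cite{Kudler21} for $n_1=n_2$. Wei~\cite{Wei25} computed $\E[D]$ exactly for all four pairings. Wei and Wei~\cite{WW26} then computed $\Var D$ exactly, and showed that it tends to zero when $\alpha_1,\alpha_2$ are fixed. To our knowledge, the higher moments, the limit law and the tails of $D$ have not been determined. They are the subject of the three propositions below, which are proved in Section~\ref{sec:proof}.

For the first result, put $N=mn-\theta m^2/2$ and $\bm a=(a,a+1,\dots,a+m-1)$, and define
\begin{equation}\label{eq:G}
\Delta_\theta(\bm b)=\prod_{i<j}\frac{b_j-b_i}{(b_i+b_j)^\theta},\quad
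G(\bm b)=\Delta_\theta(\bm b)\prod_{j=1}^m\Gamma(b_j),\quad
\mathcal M(\bm b)=\frac{G(\bm a+\bm b)\,\Gamma(N)}{G(\bm a)\,\Gamma(N+\sum_jb_j)}.
\end{equation}
Let $\mathcal M_1$ and $\mathcal M_2$ be the functions belonging to $\rho$ and $\sigma$. Let $\mathsf S_j$ be the shift $b_j\mapsto b_j+1$, and let $\mathsf D_j=\partial/\partial b_j$.

\begin{proposition}\label{prop:mom}
For every positive integer $k$,
\begin{equation}\label{eq:mom}
\E\big[D^k\big]=\sum_{l=0}^{k}(-1)^l\binom kl\sum_{\kappa}\frac{f^\kappa}{s_\kappa(1^m)}
\bigg[\Big(\sum_{j=1}^m\mathsf S_j\mathsf D_j\Big)^{k-l}s_\kappa(\mathsf S)\mathcal M_1\bigg](\bm 0)\,
\big[s_\kappa(\mathsf D)\mathcal M_2\big](\bm 0).
\end{equation}
Here $\kappa$ runs over the partitions of $l$ with at most $m$ parts, $s_\kappa$ is the Schur polynomial, and $f^\kappa$ is the number of standard tableaux of shape $\kappa$.
\end{proposition}

The cases $k=1,2$ are the quantities evaluated in~\cite{Wei25,WW26}. Formula~(\ref{eq:mom}) is a finite expression in polygamma functions. It is not free of summations, and we use other tools for large $m$. Define
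\begin{equation}\label{eq:eps}
W=\frac{D-\E[D]}{\sqrt{\Var D}},\qquad L=1+\ln\frac{n_2}{\alpha_2+1},\qquad
\varepsilon=\frac{1}{\min(m,\alpha_2+1)\,L^{3/2}}.
\end{equation}
Let $\NN$ be a standard Gaussian variable, and let $\dTV$ denote total variation distance.

\begin{proposition}\label{prop:clt}
There are absolute constants $C,c,K>0$ such that, for all four pairings, all $m\geq2$ and all real $n_1,n_2\geq m$,
\begin{equation}\label{eq:up}
\dTV(W,\NN)\leq C\varepsilon.
\end{equation}
If in addition $m\geq K$ and $n_1\geq K(\alpha_2+1)$, then
\begin{equation}\label{eq:low}
\dTV(W,\NN)\geq c\,\varepsilon.
\end{equation}
\end{proposition}

Thus $\varepsilon$ is the best possible rate among those that do not involve $n_1$. We do not claim~(\ref{eq:low}) outside the stated range.

\begin{corollary}\label{coro}
Let $m\to\infty$, and let $n_1,n_2\geq m$ depend on $m$ in any way. Then $W\to\NN$ in total variation. If $\liminf n_2/m>1$, the distance is $\mathcal O(1/m)$. If $\alpha_2$ is fixed, the distance has exact order $(\ln m)^{-3/2}$, and
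\begin{equation}\label{eq:hard}
\frac{m\,(D-\E[D])}{\sqrt{(1+2\theta_2)\ln m}}\longrightarrow\NN\quad\text{in distribution}.
\end{equation}
\end{corollary}

When $n_1,n_2$ are proportional to $m$ and $n_2/m$ stays away from one, $\Var D$ has order $m^{-2}$. A Gaussian extrapolation would then assign a probability $\exp(-\mathrm{const}\cdot m^2)$ to a deviation of fixed size. The true upper tail is much heavier.

\begin{proposition}\label{prop:ld}
Let $m\to\infty$ with $n_i/m\to c_i\in[1,\infty)$. For all four pairings and every $z>0$,
\begin{align}
\lim_{m\to\infty}m^{-3/2}\ln\PP\big(D\geq\E[D]+z\big)&=-2\sqrt{\Big(c_1-\frac{\theta_1}{2}\Big)(c_2-1)\,z},\label{eq:ld1}\\
\lim_{m\to\infty}m^{-3/2}\ln\PP\big(D\leq\E[D]-z\big)&=-\infty.\label{eq:ld2}
\end{align}
\end{proposition}

The rate in~(\ref{eq:ld1}) is attained when $\rho$ has an eigenvalue of order $m^{-1/2}$, $\sigma$ has an eigenvalue that is exponentially small in $\sqrt m$, and the two eigenvectors nearly coincide. The rate depends on the ensemble of $\rho$ but not on that of $\sigma$. For $c_2=1$ it vanishes, and the proposition then says only that the decay is slower than speed $m^{3/2}$. Speeds between $m$ and $m^2$ caused by outlying eigenvalues are known for traces of powers of a single matrix~\cite{Augeri}.

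The proofs draw on several earlier ideas. The use of zonal polynomials for higher moments was suggested in~\cite{Wei25} and carried out for the variance in~\cite{WW26}. Stein's method was applied to linear statistics of $\beta$-ensembles in~\cite{LLW,AHMP}, and to matrices with fixed spectrum in~\cite{MM}. Those results do not give Proposition~\ref{prop:clt}, which involves the BH interaction, logarithmic singularities at a hard edge, and unrestricted ratios $n_i/m$. For the BH interaction we derive an exact cubic loop equation. It is an analogue of the cubic equation of the Cauchy two-matrix model~\cite{BPF}, a model that was linked to the Bures measure in~\cite{FK16}.

\section{Proofs of Main Results}\label{sec:proof}

Section~\ref{sec:ens} collects integrals and inequalities for a single ensemble. Section~\ref{sec:parts} splits $D$ into three parts and proves a Stein identity for each. Section~\ref{sec:final} contains the proofs of the propositions.

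We write $\lesssim$ and $\asymp$ for bounds up to absolute constants, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\sd$ for standard deviation. Constants in $L^p$ bounds may depend on $p$. In all estimates, $m$ exceeds a large absolute constant. This is no restriction in~(\ref{eq:up}), because $\varepsilon\geq m^{-1}(1+\ln m)^{-3/2}$.

\subsection{Properties of the ensembles}\label{sec:ens}

Put $\mu=N/m\in[n/2,n]$ and $w=\sqrt{m/n}\leq1$. Let $u\in(0,\infty)^m$ have the exchangeable density proportional to
\begin{equation}\label{eq:u}
\prod_i u_i^{a-1}\ee^{-\mu u_i}\prod_{i<j}\frac{(u_i-u_j)^2}{(u_i+u_j)^\theta}.
\end{equation}
Write $\av f=m^{-1}\sum_if(u_i)$ and $\bar u=\av u$. By homogeneity, $\lambda=u/(m\bar u)$ has the law~(\ref{eq:ens}), and $N\bar u$ is a gamma variable of shape $N$ independent of $\lambda$. Since $N\geq m^2/2$, the finitely many moments of $\bar u$ and $1/\bar u$ that we need are bounded. We set
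\[
y_i=\ln u_i,\qquad \partial_i=\frac{\partial}{\partial y_i},\qquad |\nabla F|^2=\sum_i\frac{(\partial_iF)^2}{\mu u_i}.
\]

\subsubsection*{Exact identities}

If $x_1,\dots,x_m$ are independent gamma variables of shapes $b_1,\dots,b_m$, then $\E[\Delta_\theta(x)]=\Delta_\theta(\bm b)$. For $\theta=0$, this follows from the Vandermonde determinant, since $\E[x_j^k]$ is a monic polynomial of degree $k$ in $b_j$. For $\theta=1$, Schur's identity writes $\Delta_1(x)$ as the Pfaffian of the matrix $(x_j-x_i)/(x_i+x_j)$, bordered by ones when $m$ is odd (see~\cite{FK16}). Each term of the Pfaffian is a product of independent entries, and an entry has mean $(b_j-b_i)/(b_i+b_j)$.

It follows that $x=\mu u$ has the density $\det(x_i^{a_j-1})\Delta_\theta(x)\ee^{-\sum x_i}/(m!\,G(\bm a))$. Expanding the determinant gives
\begin{equation}\label{eq:mellin}
\E\Big[\sum_{\bm b}c_{\bm b}\,x^{\bm b}\Big]=\sum_{\bm b}c_{\bm b}\frac{G(\bm a+\bm b)}{G(\bm a)},\qquad
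\E\Big[\sum_{\bm b}c_{\bm b}\,\lambda^{\bm b}\Big]=\sum_{\bm b}c_{\bm b}\,\mathcal M(\bm b)
\end{equation}
for every symmetric finite sum of monomials with real exponents $b_j>-a$.

Now fix $s>0$ and use instead the variables $x_i=u_i/s$, with $\nu=\mu s$. For a smooth function $b$ of polynomial growth with $b(0)=0$, define
\begin{equation}\label{eq:div}
\delta(b)=\sum_i\Big(\nu-\frac{\alpha}{x_i}\Big)b(x_i)-\sum_{i,j}\bigg(\frac{b(x_i)-b(x_j)}{x_i-x_j}-\frac\theta2\,\frac{b(x_i)+b(x_j)}{x_i+x_j}\bigg),
\end{equation}
where the difference quotient means $b'(x_i)$ if $i=j$. Integration by parts in~(\ref{eq:u}) gives
\begin{equation}\label{eq:ibp}
\E[\delta(b)F]=\E\sum_i\frac{b(x_i)}{x_i}\,\partial_iF
\end{equation}
whenever $F$ and its derivatives $\partial_iF$ are bounded. There are no boundary terms because $a>0$.

\begin{lemma}\label{lem:mom}
For every $p\geq1$, we have $\|u_1-1\|_p+\|y_1\|_p\lesssim w$. Moreover,
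\[
\|u_1-u_2\|_2\gtrsim w,\qquad\|y_1-y_2\|_2\gtrsim w,\qquad\E\big[u_1^{-1/4}\big]\lesssim1,
\]
and $\E[u_1^{-2}]\lesssim(n/a)^5$ if $a\geq3$.
\end{lemma}

\begin{proof}
By~(\ref{eq:mellin}),
\[
m\,\E\big[u_1^{-1/4}\big]=\mu^{1/4}\sum_j\frac{\Gamma(a_j-\frac14)}{\Gamma(a_j)}\prod_{i\neq j}\Big(1-\frac1{4(j-i)}\Big)\Big(1-\frac1{4(a_i+a_j)}\Big)^{-\theta}
\lesssim\sum_j\Big(\frac n{a_j}\Big)^{1/2}\Big(\frac mj\Big)^{1/4}.
\]
This is $\mathcal O(m)$, since $n/a_j\leq2m/j$. For the exponent $-2$, the terms with $j\geq3$ vanish. Hence $m\mu^{-2}\E[u_1^{-2}]=t_1-t_2$, where
\begin{align*}
t_1&=\frac{m(m+1)}{2(a-1)(a-2)}\bigg(\frac{(2a+m-1)(2a+m-2)}{2a(2a-1)}\bigg)^\theta,\\
\frac{t_2}{t_1}&=\frac{(m-1)(a-2)}{(m+1)a}\bigg(\frac{(2a+m)a}{(2a+m-2)(a+1)}\bigg)^\theta\geq1-\frac2m-\frac3a.
\end{align*}
Thus $\E[u_1^{-2}]\lesssim(n/a)^4(1+m/a)\lesssim(n/a)^5$.

With $s=1$, $F=1$, $b(u)=uv(u)$ and $v_i=v(u_i)$, identity~(\ref{eq:ibp}) rearranges to
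\[
N\,\E[(u_1-1)v_1]=m\,\E[u_1v'(u_1)]+\binom m2\E\bigg[(v_1-v_2)\Big(\frac{u_1+u_2}{u_1-u_2}-\frac\theta2\,\frac{u_1-u_2}{u_1+u_2}\Big)\bigg].
\]
Take $v=(u-1)^{2k-1}$. H\"older's inequality shows that $q=\|u_1-1\|_{2k}$ satisfies $q^2\lesssim w^2(1+q)$, so $q\lesssim w$. The bound on $y_1$ follows from $|\ln u|\leq2|u-1|(1+(\ln u)_-)$ and the moment of order $-1/4$.

Taking $v=u-1$ gives $N\,\E(u_1-1)^2\geq m+\binom m2$. Since $\frac{m-1}{2m}\E(u_1-u_2)^2=\E(u_1-1)^2-1/N$, we get $\E(u_1-u_2)^2\geq w^2$. Finally, $(u_1-u_2)^2\leq|u_1^2-u_2^2|\,|y_1-y_2|$, so the Cauchy-Schwarz inequality gives $w^2\lesssim w\|y_1-y_2\|_2$.
\end{proof}

\subsubsection*{Convexity and positive association}

In the variables $y$, on the chamber $y_1<\dots<y_m$, the density~(\ref{eq:u}) is proportional to
\[
\prod_i\ee^{\mu(y_i-\ee^{y_i})}\prod_{i<j}g(y_j-y_i),\qquad g(t)=\frac{\sinh^2(t/2)}{\cosh^\theta(t/2)}\,\mathbf 1_{t>0}.
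\]
The function $g$ is log-concave. So the density is log-concave, and the Hessian of its negative logarithm is at least $\mathrm{diag}(\mu u_i)$. The Brascamp-Lieb inequality~\cite{BL76} bounds a variance by the mean of the inverse Hessian form evaluated at the gradient. For symmetric $F$ it gives
\begin{equation}\label{eq:poin}
\Var F\leq\E|\nabla F|^2.
\end{equation}

Write $\dot f(u)=uf'(u)$, and suppose that $\dot f^2\leq Hu$ and $|\ddot f|\leq Hu$. After tilting the law by $\exp(tm\av f)$ with $|t|\leq\mu/(2H)$, the Hessian is still at least $\mathrm{diag}(\mu u_i/2)$. The tilted variance of $m\av f$ is therefore at most $2mH/\mu$. Integrating twice in $t$ and applying Chernoff's bound, we obtain
\begin{equation}\label{eq:conc}
\PP\big(|\av f-\E\av f|\geq\gamma\big)\leq2\exp\Big(-\frac{N\gamma^2}{4H}\Big),\qquad0<\gamma\leq1.
\end{equation}

Log-concavity of $g$ also makes the density log-supermodular. By the FKG inequality~\cite{KR80}, any two increasing symmetric functions of $u$ have nonnegative covariance. As in~\cite{Newman80}, we apply this to $\sum_i(Hy_i\pm f(y_i))$ and get
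\begin{equation}\label{eq:newman}
\Var\sum_if(y_i)\leq H^2\Var\sum_iy_i\qquad\text{for every $H$-Lipschitz $f$}.
\end{equation}

\subsection{Decomposition of relative entropy}\label{sec:parts}

We have $D=A+B-X$, where
\begin{equation}
A=\tr\big(\rho\ln(m\rho)\big),\qquad B=-\frac1m\tr\ln(m\sigma),\qquad X=\tr\Big(\Big(\rho-\frac{I_m}m\Big)\ln\sigma\Big).
\end{equation}
The variables $A$ and $B$ are independent. Given the two spectra, $X$ has mean zero, which is the factorization observed in~\cite{Wei25}. Hence
\begin{equation}
\varsigma^2:=\Var D=\Var A+\Var B+\Var X.
\end{equation}
When only one state is involved, we drop the index $1$ or $2$ from its parameters.

\subsubsection*{The entropy term}

With $\psi_1$ the trigamma function, the exact variances for $\theta=0$~\cite{Wei17} and $\theta=1$~\cite{Wei20} are respectively
\begin{align*}
\Var A&=-\psi_1(N+1)+\frac{m+n}{N+1}\psi_1(n)-\frac{(m+1)(m+2n+1)}{4n^2(N+1)},\\
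\Var A&=-\psi_1(N+1)+\frac{4n^2+2N+1}{4n(N+1)}\psi_1\Big(n+\frac12\Big).
\end{align*}
Inserting $\psi_1(t)=t^{-1}+t^{-2}/2+\mathcal O(t^{-3})$ gives
\begin{equation}\label{eq:varA}
\Var A=\frac1{2n^2}-\frac{(1-\theta)m}{4n^3}+\mathcal O\Big(\frac1{m^2n^2}\Big)\asymp\frac1{n^2}.
\end{equation}

We will write $A$ through a family of rational statistics $Z$, each of which obeys a closed equation. Let $x_i=u_i/s$ and $\nu=\mu s$ as in~(\ref{eq:div}). For $\theta=0$, define
\[
Z=\sum_i\frac1{1+x_i},\qquad\Phi(t)=t(t+\alpha+\nu)-\nu m,\qquad V_i=-\frac1{1+x_i},\qquad r_0=0.
\]
For $\theta=1$, put $k_j(x)=x^j/(1+x^2)$ and $Q=\sum_ik_0(x_i)$, and define
\begin{gather*}
Z=\sum_ik_1(x_i),\qquad\Phi(t)=t\big((\nu+2t)^2+\alpha^2\big)-\nu N,\qquad r_0=\sum_i\frac{x_i(x_i^2-3)^2}{4(1+x_i^2)^3},\\
V_i=(\nu+3Z)k_0(x_i)-(\alpha+Q)k_1(x_i)-\sum_j\frac{k_2(x_j)}{x_i+x_j}.
\end{gather*}

\begin{lemma}\label{lem:loop}
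For $F$ as in~(\ref{eq:ibp}), $\;\E[\Phi(Z)F]=\E\big[\sum_iV_i\,\partial_iF+r_0F\big]$.
\end{lemma}

\begin{proof}
For $\theta=0$, we have $\Phi(Z)=-\delta(x/(1+x))$, and~(\ref{eq:ibp}) applies.

For $\theta=1$, put $b_t(x)=x/(x+t)$ and $\Xi=\sum_{i,j}k_2(x_j)/(x_i+x_j)$. Definition~(\ref{eq:div}) gives
\begin{align*}
\delta(k_1)&=\nu Z-\alpha Q+\tfrac12(3Z^2-Q^2),\\
\delta(k_2)&=\nu(m-Q)-\alpha Z-2ZQ+\Xi,\\
\sum_jk_2(x_j)\,\delta(b_{x_j})&=\tfrac\nu2\big(Z^2+(m-Q)^2\big)-(\alpha+Q)\Xi+\tfrac12Z(Z^2+Q^2).
\end{align*}
For the third line, symmetrize the double and triple sums and use the rational identities
\begin{gather*}
\frac{xk_2(t)+tk_2(x)}{x+t}=k_1(x)k_1(t)+k_2(x)k_2(t),\\
\sum_{\rm cyc}\bigg(\frac{k_2(t)\big(2xz-t(x+z)\big)}{(x+t)(t+z)(z+x)}+k_0(t)\frac{k_2(x)+k_2(z)}{x+z}\bigg)=\frac{x+t+z+3xtz}{(1+x^2)(1+t^2)(1+z^2)}.
\end{gather*}
Here the sum is over cyclic permutations of $(x,t,z)$, and both identities follow by clearing denominators. Since $2N=(m+\alpha)^2-\alpha^2$, the three lines combine to
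\[
\Phi(Z)=(\nu+3Z)\,\delta(k_1)-(\alpha+Q)\,\delta(k_2)-\sum_jk_2(x_j)\,\delta(b_{x_j}).
\]
Multiply by $F$ and integrate by parts. The derivatives that fall on $F$ give $\sum_iV_i\partial_iF$. Those that fall on $Z$, on $Q$, and on the parameter $x_j$ in $k_2(x_j)b_{x_j}$ give $F$ times
\[
\sum_i\Big(3k_1k_1'-k_2k_0'-\frac{k_2'}2+\frac{k_2}{4x}\Big)(x_i)=r_0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:A}
For every $C^1$ function $f$,
\[
\big|\Cov(A,f(A))-\Var A\;\E f'(A)\big|\lesssim\frac{\|f\|_\infty}{mn}+\frac{\|f'\|_\infty}{mn^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to $Z$.} We have $\av{u\ln u}=\bar uA+\bar u\ln\bar u$, where $\bar u$ has mean one and is independent of $A$. Also
\[
u\ln u=\int_0^\infty\Big(\frac u{1+s}-\frac u{u+s}\Big)\dd s=\int_0^\infty\Big(\frac{su}{1+s^2}-\frac{su}{u^2+s^2}\Big)\dd s,
\]
and each integrand has constant sign in $s$. Fubini's theorem gives
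\begin{equation}\label{eq:rep}
\Cov(A,f(A))=\frac{(-1)^\theta}m\int_0^\infty\Cov(Z,f(A))\dd s.
\end{equation}

Let $Z_*$ be the unique positive root of $\Phi$. Put $\Psi(t)=\Phi(t)/(t-Z_*)$ and $\ell=Z+Z_*+\alpha+\nu$. For $\theta=0$ and $\theta=1$ respectively,
\[
\Psi(Z)=\ell,\qquad\Psi(Z)=4(Z^2+ZZ_*+Z_*^2)+4\nu(Z+Z_*)+\nu^2+\alpha^2.
\]
Thus $\Psi(Z)\asymp\ell^{1+\theta}$ and $0\leq\Psi'(Z)/\Psi(Z)\lesssim1/\ell$. We also have the deterministic bound
\begin{equation}\label{eq:ell}
\ell\gtrsim n\big(s+s^{1/(2+\theta)}\big).
\end{equation}
If $s\geq1$ or $\alpha\geq m$, this follows from $\ell\geq\alpha+\nu$. Otherwise $n\leq2m$, and $\ell^{2+\theta}\gtrsim Z_*\Psi(0)=|\Phi(0)|\asymp sn^{2+\theta}$.

Apply Lemma~\ref{lem:loop} to $F=f(A)/\Psi(Z)$ and to $F=1/\Psi(Z)$. The two identities give
\begin{equation}\label{eq:covZ}
\Cov(Z,f(A))=\E[\tau f'(A)]+\Cov(r,f(A)),
\end{equation}
where
\[
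\tau=\frac{\sum_iV_i\partial_iA}{\Psi(Z)},\qquad r=\frac{r_0}{\Psi(Z)}-\frac{\Psi'(Z)}{\Psi(Z)^2}\sum_iV_i\partial_iZ.
\]

\emph{Step 2: the remainder $r$.} The quantity $|\partial_iZ|$ is bounded both by $x_i$ and by the $i$th summand of $Z$. Hence $r_0$ and $\sum_i|\partial_iZ|$ are $\mathcal O(\min(Z,m\bar u/s))$. Since $|V_i|\lesssim(n(1+s))^\theta$,
\[
|r|\lesssim\min(\ell,m\bar u/s)\,\big(\ell^{-2}+\theta n(1+s)\ell^{-3}\big).
\]
By~(\ref{eq:ell}), this is $\mathcal O(s^{-2/3}/n)$ for $s\leq1$ and $\mathcal O(\bar us^{-3}/n)$ for $s\geq1$. Therefore
\begin{equation}\label{eq:r}
\int_0^\infty\|r\|_2\dd s\lesssim\frac1n.
\end{equation}

\emph{Step 3: concentration of $\tau$.} Let $\omega=1+s$ for $\theta=0$ and $\omega=1/n$ for $\theta=1$. Then $\omega V_i=m^{-1}\sum_lv(u_i,u_l)$. In the two cases, with $x=t/s$ and $x'=t'/s$, the kernel $v(t,t')$ is
\[
-\frac{1+s}{1+x},\qquad\frac1n\Big(\big(\nu+3mk_1(x')\big)k_0(x)-\big(\alpha+mk_0(x')\big)k_1(x)-\frac{mk_2(x')}{x+x'}\Big).
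\]
In both cases,
\begin{equation}\label{eq:v}
\Big|t\frac{\partial v}{\partial t}\Big|\lesssim\min(1,\sqrt s)\,\big(t+t^{-1/2}\big),\qquad
\Big|tt'\frac{\partial^2v}{\partial t\,\partial t'}\Big|\lesssim\sqrt{t'/t}.
\end{equation}
Indeed, for $\theta=0$ the first derivative is at most $(1+s)\min(x,x^{-1/2})$, and the second vanishes. For $\theta=1$, the term containing $\nu$ contributes $\mathcal O(\min(s,t))$ to the first derivative, and the other terms contribute $\mathcal O(\min(1,1/x))$. The second derivative is $\mathcal O\big(k_1(x)k_1(x')+k_2(x')/(x+x')\big)$, which is $\mathcal O(\sqrt{x'/x})$.

Since $\partial_iA=\lambda_i\sum_j\lambda_j(y_i-y_j)$, we have $\tau=Y/\Theta$, where $\Theta=\omega\Psi(Z)$ and
\[
Y=\frac1{2m^3\bar u^2}\sum_{i,j,l}u_iu_j(y_i-y_j)\big(v(u_i,u_l)-v(u_j,u_l)\big).
\]
Put $d=|y_i|+|y_j|$ and $P=(1+u_i+u_j)^3$. By~(\ref{eq:v}) and the mean value theorem in $\ln t$, the summand is $\mathcal O(\min(1,\sqrt s)Pd^2)$. Its derivative with respect to the logarithm of any one of its three arguments, divided by the square root of that argument, is $\mathcal O(P(d+d^2))$. Each index occurs in $\mathcal O(m^2)$ summands, and differentiating $\bar u^{-2}$ contributes $-2Yu_i/(m\bar u)$ to $\partial_iY$. Lemma~\ref{lem:mom} and H\"older's inequality now give
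\[
\|Y\|_2\lesssim\min(1,\sqrt s)\,w^2,\qquad\|u_i^{-1/2}\partial_iY\|_2\lesssim\frac wm,\qquad\E|\nabla Y|^2\lesssim\frac1{n^2}.
\]
By~(\ref{eq:ell}), $\Theta\gtrsim n(s^2+s^{2/3})$. Since $|\nabla Z|^2\leq Z/\nu$ and $\ell\gtrsim n\sqrt s$, we also have $|\nabla\ln\Theta|\lesssim(\nu\ell)^{-1/2}\lesssim s^{-3/4}/n$. So $\E|\tau|$ is integrable in $s$, and~(\ref{eq:poin}) yields
\begin{equation}\label{eq:tau}
\int_0^\infty\sd(\tau)\dd s\lesssim\frac1{n^2}\int_0^\infty\frac{1+s^{-1/4}}{s^2+s^{2/3}}\dd s\lesssim\frac1{n^2}.
\end{equation}

\emph{Step 4: conclusion.} By~(\ref{eq:rep}), (\ref{eq:covZ}), (\ref{eq:r}) and~(\ref{eq:tau}), there is a number $c_A$, not depending on $f$, such that
\[
\big|\Cov(A,f(A))-c_A\E f'(A)\big|\lesssim\frac{\|f(A)\|_2}{mn}+\frac{\|f'\|_\infty}{mn^2}.
\]
As $A$ is bounded, we may take $f(t)=t-\E A$. With~(\ref{eq:varA}), this shows that $|c_A-\Var A|\lesssim1/(mn^2)$.
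\end{proof}

\subsubsection*{The determinant term}

The next lemma combines a beta product for the determinant, of the kind used for Gram and Wishart matrices in~\cite{Rouault}, with the Stein identity for infinitely divisible laws~\cite{AH19}. Here $n=n_2$ and $\alpha=\alpha_2$. Note that
\begin{equation}\label{eq:eps2}
\varepsilon\asymp\frac{n}{m(\alpha+1)L^{3/2}}\asymp\frac{\ee^L}{mL^{3/2}}.
\end{equation}

\begin{lemma}\label{lem:B}
We have $\Var B\asymp L/n^2$. There is a variable $\xi\geq0$, independent of $B$, with
\[
\E\xi\asymp\varepsilon\sd(B),\qquad\E\xi^2\lesssim\sd(B)\,\E\xi,
\]
such that every $C^1$ function $f$ with bounded derivative satisfies
\[
\Cov(B,f(B))=\Var B\;\E f'(B+\xi),\qquad|\E f'(B+\xi)-\E f'(B)|\lesssim\varepsilon\|f'\|_\infty.
\]
\end{lemma}

\begin{proof}
By~(\ref{eq:mellin}), $\E[\det^t\sigma]=\mathcal M(t,\dots,t)$. For $\theta=0$ and $\theta=1$, this is proportional respectively to
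\[
\frac{\prod_{j=1}^m\Gamma(\alpha+t+j)}{\Gamma(N+mt)},\qquad\frac{4^{-mt}}{\Gamma(N+mt)}\prod_{j=1}^m\frac{\Gamma(2\alpha+2t+j)}{\Gamma(\alpha+t+j)},
\]
in agreement with the normalization constants in~\cite{Wei25}. By Gauss's multiplication formula, $\ee^{-mB}=m^m\det\sigma$ has the same moments, and hence the same law, as a product of independent $\mathrm{Beta}(p,q)$ variables. With $h=1-\theta/2$ and $1\leq j\leq m-1$, the parameters are
\begin{equation}\label{eq:beta}
(p,q)=\Big(\alpha+h(m-j),\;hj+\frac jm\Big),\qquad\text{and also}\quad(p,q)=\Big(\alpha+1+\frac j2,\;\frac j2\Big)\ \text{ if }\theta=1.
\end{equation}
For $k=2,3,4$ and $p\geq1/2$, the $k$th cumulant of $-\ln\mathrm{Beta}(p,q)$ is
\[
\int_p^{p+q}|\psi_k(t)|\dd t\asymp\frac q{p^{k-1}(p+q)},
\]
where $\psi_k$ is the polygamma function. The first family in~(\ref{eq:beta}) contributes a quantity of order $(m/n)\sum_{j<m}(\alpha+j)^{1-k}$, and the second contributes at most this order. The cumulants $\kappa_k$ of $B$ therefore satisfy
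\begin{equation}\label{eq:cum}
\kappa_2\asymp\frac L{n^2},\qquad\kappa_3\asymp\frac1{mn^2(\alpha+1)},\qquad\kappa_4\lesssim\frac{\kappa_3}{m(\alpha+1)}\leq\frac{\kappa_3}n.
\end{equation}

The variable $-\ln\mathrm{Beta}(p,q)$ is infinitely divisible, with no drift and with L\'evy density $\ee^{-pt}(1-\ee^{-qt})/(t(1-\ee^{-t}))$ on $t>0$. If $\Pi$ is the resulting L\'evy measure of $B$, then
\[
\Cov(B,f(B))=\int_0^\infty\E[f(B+t)-f(B)]\,t\,\Pi(\mathrm dt)=\kappa_2\,\E f'(B+\xi),
\]
where $\xi$ has the density $x\mapsto\kappa_2^{-1}\int_x^\infty t\,\Pi(\mathrm dt)$. We have $\E\xi=\kappa_3/(2\kappa_2)$ and $\E\xi^2=\kappa_4/(3\kappa_2)$. So~(\ref{eq:eps2}) and~(\ref{eq:cum}) give the moment claims.

Let $B_0$ be the part of $B$ that comes from the first family with $j\geq2$. Then $\sd(B_0)\asymp\sd(B)$. Its terms have $q\geq1$, so $B_0$ has a log-concave density. Such a density is unimodal and is bounded by $1/\sd(B_0)$. A translation by $t$ changes it by at most $2t/\sd(B_0)$ in $L^1$, and this proves the last claim.
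\end{proof}

\subsubsection*{The eigenvector term}

Let $\E_U$ denote expectation given the two spectra. We use the following standard facts about Haar measure on $SU(m)$ with the Hilbert-Schmidt metric~\cite[Section~4.4]{AGZ}. The variance of a smooth function is at most $\mathcal O(1/m)$ times its mean squared gradient. An $H$-Lipschitz function deviates from its mean by more than $\gamma$ with probability at most $2\exp(-cm\gamma^2/H^2)$, for an absolute constant $c>0$.

\begin{lemma}\label{lem:X}
There is a random variable $T$ such that $\E_U[Xf(X)]=\E_U[Tf'(X)]$ for all $C^1$ functions $f$, and
\[
\E T=\Var X\asymp\frac1{n_1n_2},\qquad\sd(T)\lesssim\frac{L^{3/2}}{mn_1n_2}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ and $M$ be the diagonalized traceless parts of $\rho$ and $\ln\sigma$. Then $X=\tr(\Lambda M_U)$, where $M_U=UMU^\dag$ and $U$ is Haar distributed on $SU(m)$, independently of the spectra. For an orthonormal basis $(H_k)$ of the traceless Hermitian matrices, $\sum_k[H_k,[H_k,M_U]]=2mM_U$. So $X$ is an eigenfunction of the Laplacian with eigenvalue $-2m$, and its squared gradient is $\|[\Lambda,M_U]\|_{\rm HS}^2$. Integration by parts gives the stated identity with
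\[
T=\frac{\|[\Lambda,M_U]\|_{\rm HS}^2}{2m},\qquad\E_UT=\E_UX^2=\frac{\tr\Lambda^2\,\tr M^2}{m^2-1}.
\]
The last equality is Schur orthogonality for the adjoint representation.

The entries of $\Lambda$ are $(u_i-\bar u)/(m\bar u)$, taken in the first ensemble. Those of $M$ are $y_i-\av{\ln u}$, taken in the second. By Lemma~\ref{lem:mom}, their $L^p$ norms are $\mathcal O(w_1/m)$ and $\mathcal O(w_2)$. The lower bounds in that lemma, and the independence of $\bar u$ and $\lambda$, give $\E\tr\Lambda^2\asymp1/n_1$ and $\E\tr M^2\asymp mw_2^2$. This proves the claim on $\E T$.

The gradient of $2mT$ in $U$ is a fixed linear combination of products that contain $\Lambda$ twice and $M_U$ twice. By H\"older's inequality, each product has Hilbert-Schmidt norm at most $(\tr\Lambda^8\tr M^8)^{1/4}$. Hence
\[
\E(T-\E_UT)^2\lesssim m^{-3}\,\E\big[(\tr\Lambda^8\tr M^8)^{1/2}\big]\lesssim(mn_1n_2)^{-2}.
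\]
Since $\Lambda$ and $M$ are independent, the required bound on $\sd(\E_UT)$ follows from
\begin{equation}\label{eq:two}
\sd(\tr\Lambda^2)\lesssim\frac1{mn_1},\qquad\sd(\tr M^2)\lesssim w_2^2L^{3/2}.
\end{equation}
The first of these is a consequence of~(\ref{eq:poin}) and $\partial_i\tr\Lambda^2=2\lambda_i(\Lambda_i-\tr\Lambda^2)$.

For the second, write $\tr M^2=\sum_iy_i^2-R^2/m$, where $R=\sum_iy_i=m\ln\bar u-mB$. Lemma~\ref{lem:B} gives $\Var R=m^2\psi_1(N)+m^2\Var B\lesssim w^2L$. The variable $R$ is a linear image of a log-concave vector, so $\|R-\E R\|_4\lesssim\sd(R)$. Also $\|R\|_4\lesssim mw$. Thus $\sd(R^2/m)\lesssim w^2\sqrt L$.

It remains to bound $\Var\sum_iy_i^2$. If $\alpha\geq m$, then~(\ref{eq:poin}) and Lemma~\ref{lem:mom} bound it by $\mathcal O(w^2\|y_1\|_4^2\|u_1^{-1}\|_2)=\mathcal O(w^4)$. If $\alpha<m$, then $w\asymp1$, and we split
\[
y^2=(y_+)^2+f_1(y)+f_2(y),\qquad f_2(y)=\big((-y-8L)_+\big)^2.
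\]
The sum of the first terms has variance $\mathcal O(1)$ by~(\ref{eq:poin}). The function $f_1$ is $16L$-Lipschitz, so $\Var\sum_if_1(y_i)\lesssim L^3$ by~(\ref{eq:newman}). For $a\geq3$, inequality~(\ref{eq:poin}) gives $\Var\sum_if_2(y_i)\lesssim\ee^{-8L}\E[u_1^{-2}]\lesssim1$. For $a<3$, this variance is at most $m^2\E f_2(y_1)^2\lesssim m^2\ee^{-2L}\E[u_1^{-1/4}]\lesssim1$. This proves~(\ref{eq:two}).
\end{proof}

\subsection{Moments, limit law and tails of relative entropy}\label{sec:final}

\subsubsection*{Proof of Proposition~\ref{prop:mom}}

The identities $(\tr Y)^l=\sum_\kappa f^\kappa s_\kappa(Y)$ and $\int s_\kappa(YUY'U^\dag)\dd U=s_\kappa(Y)s_\kappa(Y')/s_\kappa(1^m)$, recalled in~\cite{Wei25} in terms of zonal polynomials, give
\[
\E\big[D^k\big]=\sum_{l=0}^k(-1)^l\binom kl\sum_\kappa\frac{f^\kappa}{s_\kappa(1^m)}\,\E\big[(\tr\rho\ln\rho)^{k-l}s_\kappa(\rho)\big]\,\E\big[s_\kappa(\ln\sigma)\big].
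\]
Apply the second formula in~(\ref{eq:mellin}) to a symmetrized monomial, and differentiate in the exponents. This is allowed because $a>0$. It shows that $\E F(\lambda,\ln\lambda)=[F(\mathsf S,\mathsf D)\mathcal M](\bm0)$ for every polynomial $F$ that is invariant under simultaneous permutation of its two sets of variables. Both averages above are of this type, and~(\ref{eq:mom}) follows.\qed

\subsubsection*{Proof of Proposition~\ref{prop:clt}}

The term $X$ is not independent of $A$ and $B$, so we first replace it. Let $X'$ be an independent centered Gaussian variable with the variance of $X$, and put
\[
W_t=\varsigma^{-1}\big(A+B-\E[D]-\sqrt t\,X-\sqrt{1-t}\,X'\big),\qquad W_1=W.
\]
Stein's lemma~\cite{CGS} bounds $\dTV(Y,\NN)$ by the supremum of $|\E[Yf(Y)-f'(Y)]|$ over $C^1$ functions with $|f|,|f'|\leq2$. Apply it to $X/\sd(X)$, conditionally on the spectra. By Lemma~\ref{lem:X} and~(\ref{eq:eps2}),
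\begin{equation}\label{eq:swap1}
\dTV(W,W_0)\leq\frac{2\sd(T)}{\Var X}\lesssim\frac{L^{3/2}}m\lesssim\varepsilon.
\end{equation}
For smooth $h$ with bounded derivatives, Lemma~\ref{lem:X} also gives $\frac{\mathrm d}{\mathrm dt}\E h(W_t)=\E[(T-\E T)h''(W_t)]/(2\varsigma^2)$. Therefore
\begin{equation}\label{eq:swap2}
|\E h(W)-\E h(W_0)|\lesssim\frac{L^{3/2}\|h''\|_\infty}{mn_1n_2\varsigma^2}.
\end{equation}

The three random summands of $W_0$ are independent, and $n_1\varsigma\gtrsim1$ by~(\ref{eq:varA}). Apply Lemma~\ref{lem:A}, Lemma~\ref{lem:B} and Gaussian integration by parts to them in turn, each time conditioning on the other two. With $\zeta=\xi/\varsigma$ independent of $W_0$, we obtain, for $|f|,|f'|\leq2$,
\begin{equation}\label{eq:stein}
\E\big[W_0f(W_0)-f'(W_0)\big]=\frac{\Var B}{\varsigma^2}\,\E\big[f'(W_0+\zeta)-f'(W_0)\big]+\mathcal O\Big(\frac1{mn_1\varsigma}\Big).
\end{equation}
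The first term on the right is $\mathcal O(\varepsilon)$ by Lemma~\ref{lem:B}, and the second is $\mathcal O(1/m)$. So $\dTV(W_0,\NN)\lesssim\varepsilon$. Together with~(\ref{eq:swap1}), this proves~(\ref{eq:up}).

For the lower bound, suppose that $m\geq K$ and $q:=n_1/(\alpha_2+1)\geq K\geq1$. Then $n_2\leq2n_1$, so $\varsigma^2\asymp\Var B\asymp L/n_2^2$. By Lemma~\ref{lem:B}, $\E\zeta\asymp\varepsilon$ and $\E\zeta^2\lesssim\E\zeta$. Take
\[
f(x)=\ee^{-x^2/2},\qquad h(x)=xf(x)-f'(x)=2x\,\ee^{-x^2/2}.
\]
The error terms in~(\ref{eq:swap2}) and~(\ref{eq:stein}) are $\mathcal O(\sqrt L\,n_2/(mn_1))=\mathcal O(\varepsilon L^2/q)$. The function $x\mapsto\E[f'(x+\zeta)-f'(x)]$ is bounded by $\mathcal O(\varepsilon)$. So replacing $W_0$ by $\NN$ on the right of~(\ref{eq:stein}) costs $\mathcal O(\varepsilon^2)$. Since $\E f'(\NN+t)=-t\,\ee^{-t^2/4}/(2\sqrt2)$, we arrive at
\[
\E h(W)=-\frac{\Var B}{2\sqrt2\,\varsigma^2}\,\E\big[\zeta\ee^{-\zeta^2/4}\big]+\mathcal O\Big(\varepsilon^2+\frac{\varepsilon L^2}q\Big).
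\]
The size-biased law of $\zeta$ has mean $\E\zeta^2/\E\zeta\lesssim1$. Markov's inequality for that law gives $\E[\zeta\ee^{-\zeta^2/4}]\gtrsim\E\zeta\asymp\varepsilon$.

We have $L\leq1+\ln(1+q)$. By considering $\alpha_2+1\geq\sqrt m$ and $\alpha_2+1<\sqrt m$ separately, we also have
\begin{equation}\label{eq:epsmax}
\varepsilon\lesssim(\ln m)^{-3/2}.
\end{equation}
Hence $|\E h(W)|\gtrsim\varepsilon$ once $K$ is large enough. As $h$ is bounded and $\E h(\NN)=0$, this proves~(\ref{eq:low}).\qed

\subsubsection*{Proof of Corollary~\ref{coro}}

The statements about the distance follow from Proposition~\ref{prop:clt}, (\ref{eq:eps}) and~(\ref{eq:epsmax}). For fixed $\alpha_2$, summing $\psi_1(p)-\psi_1(p+q)$ over~(\ref{eq:beta}) gives $m^2\Var B=(1+2\theta_2)\ln m+\mathcal O(1)$. Since $\Var A+\Var X\lesssim m^{-2}$, we obtain~(\ref{eq:hard}).\qed

\subsubsection*{Proof of Proposition~\ref{prop:ld}}

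Constants may now depend on $c_1$ and $c_2$. Put $\beta_1=c_1-\theta_1/2$ and $\beta_2=c_2-1$. Call a sequence of events \emph{negligible} if $m^{-3/2}\ln\PP\to-\infty$. Let $u$ and $u'$ be the independent vectors~(\ref{eq:u}) belonging to $\rho$ and $\sigma$, and let $\lambda_{\max}$ be the largest eigenvalue of $\rho$. By the Chernoff bound for gamma variables, $\bar u$ and $\bar u'$ lie within $m^{-1/20}$ of $1$ outside a negligible event.

\emph{Step 1: extreme eigenvalues.} We claim that, for every $r>0$,
\begin{equation}\label{eq:ext}
\PP\big(\lambda_{\max}\geq rm^{-1/2}\big)=\ee^{-(\beta_1r+o(1))m^{3/2}},\qquad
\PP\big(\min_iu_i'\leq\ee^{-r\sqrt m}\big)\geq\ee^{-(\beta_2r+o(1))m^{3/2}}.
\end{equation}
Let $p_m$ be the density of $x=\mu u$, and let $p_{m-1}$ be the corresponding density with $m-1$ points and the same $\alpha$. The normalization constant of $p_m$ is $m!\,G(\bm a)$, so
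\[
p_m(t,x_2,\dots,x_m)=\ee^{\mathcal O(m\ln m)}\,t^{a-1}\ee^{-t}\prod_{j\geq2}\frac{(t-x_j)^2}{(t+x_j)^\theta}\;p_{m-1}(x_2,\dots,x_m).
\]
By Lemma~\ref{lem:mom} and a union bound, all points of $p_{m-1}$ lie in $[m^{-4},m^{4/3}]$ with probability tending to one.

Let $t_0\asymp m^{3/2}$. When $t$ is the largest point, each factor of the product is at most $t^{2-\theta}$. This gives $\PP(\max_ix_i\geq t_0)\leq\ee^{-t_0+\mathcal O(m\ln m)}$. Restricting to $t\in[t_0,t_0+1]$ and $x_j\in[m^{-4},m^{4/3}]$ gives the matching lower bound. As $\lambda_{\max}=\max_ix_i/(N_1\bar u)$ and $N_1\sim\beta_1m^2$, the first claim follows. For the second, use the ensemble of $\sigma$ and integrate over $t\leq\ee^{-r\sqrt m}$ and the same range of $x_j$. There the product is at least $\ee^{-\mathcal O(m\ln m)}$, and $a/m\to\beta_2$.

\emph{Step 2: reduction to the small eigenvalues of $\sigma$.} Put $\eta=m^{-1/3}$ and $\varphi(t)=\frac12\ln(t^2+\eta^2)$. The matrix $\hat\sigma=m\bar u'\sigma$ has the eigenvalues $u_i'$, and
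\begin{equation}\label{eq:J}
D=A+\ln\bar u'-\tr\big(\rho\,\varphi(\hat\sigma)\big)+J,\qquad J=\tr\big(\rho\,(\varphi(\hat\sigma)-\ln\hat\sigma)\big)\geq0.
\end{equation}
We claim that
\begin{equation}\label{eq:equiv}
\big\{|D-\E[D]-J|>\gamma\big\}\quad\text{is negligible for every fixed }\gamma>0.
\end{equation}

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $g(t)=t\chi(tm^{-1/10})$. The functions $g$, $g\varphi$ and $\varphi$ satisfy the hypothesis of~(\ref{eq:conc}) with $H\lesssim m^{1/3}$. Note that $2-\frac1{10}-\frac13>\frac32$. So outside a negligible event, the averages $\av g$ and $\av{g\varphi}$ over $u$, and the average $\av\varphi'$ over $u'$, lie within $m^{-1/20}$ of their means. By~(\ref{eq:ext}), we may also assume that $\lambda_{\max}\leq m^{-1/2}\ln m$. On the remaining event, the following three statements hold.

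First, $\av{u-g}\lesssim m^{-1/20}$, because its mean is at most $m^{-1/10}\E u_1^2$. Since $0\leq t(\varphi(t)-\ln t)\leq\eta$ and $u_i\leq2m$, it follows that $\av{u\ln u}-\av{g\varphi}=o(1)$. The mean of this difference is also $o(1)$, by Lemma~\ref{lem:mom}. From $\av{u\ln u}=\bar uA+\bar u\ln\bar u$ we conclude that $A=\E A+o(1)$.

Second, $0\leq\varphi(t)-\ln t\lesssim(\eta/t)^{1/4}$. So Lemma~\ref{lem:mom} gives $\av\varphi'=\E\ln u_1'+o(1)=-\E B+o(1)$.

Third, splitting the eigenvalues at $u_i=2m^{1/10}$ gives
\[
\tr\rho^2\lesssim m^{-9/10}+\lambda_{\max}\av{u-g}\lesssim m^{-11/20}\ln m.
\]

Given the spectra, $\tr(\rho\,\varphi(\hat\sigma))$ has mean $\av\varphi'$. As a function of $U$, it has Lipschitz constant $\mathcal O((\tr\rho^2)^{1/2}\ln m)$. It therefore deviates from its mean by more than $\gamma/2$ with probability at most $2\exp(-c\gamma^2m^{31/20}/\ln^3m)$, which is negligible. Inserting these facts into~(\ref{eq:J}) proves~(\ref{eq:equiv}). As $J\geq0$, this also proves~(\ref{eq:ld2}).

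\emph{Step 3: upper bound in~(\ref{eq:ld1}).} There is nothing to prove if $\beta_2=0$, so let $\beta_2>0$. We have $J\leq\lambda_{\max}S$, where $S=\sum_i(\varphi(u_i')-\ln u_i')$.

Fix $0<\beta<\beta_2$ and put $t=\beta m$. Let $\tilde\E$ be expectation under~(\ref{eq:u}) for $u'$, with $a$ replaced by $a-t$ and $\mu$ unchanged. This is the ensemble with parameter $\alpha_2-t\asymp m$, rescaled by a factor of order one. Lemma~\ref{lem:mom} gives
\[
\tilde\E S\leq m\eta^2\,\tilde\E\big[(u_1')^{-2}\big]=\mathcal O(m^{1/3}).
\]
Both $F=\exp(t\sum_i\varphi(u_i'))$ and $\ee^{-tS}$ are increasing in $u'$, and their product is $\prod_i(u_i')^t$. By the FKG and Jensen inequalities,
\[
\E\,\ee^{tS}=\frac{\tilde\E F}{\tilde\E[F\ee^{-tS}]}\leq\frac1{\tilde\E\,\ee^{-tS}}\leq\ee^{t\tilde\E S}=\ee^{\mathcal O(m^{4/3})}.
\]
Markov's inequality, followed by $\beta\uparrow\beta_2$, gives $\PP(S\geq r\sqrt m)\leq\ee^{-(\beta_2r+o(1))m^{3/2}}$.

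The variables $\sqrt m\,\lambda_{\max}$ and $S/\sqrt m$ are independent. Let $0<z'<z''<z$, and let $R$ be large. The region $\{r_1r_2\geq z''\}$ of the positive quadrant is covered by $\{r_1\geq R\}$, $\{r_2\geq R\}$ and finitely many sets $\{r_1\geq p,\ r_2\geq z'/p\}$. Since $\beta_1p+\beta_2z'/p\geq2\sqrt{\beta_1\beta_2z'}$, the two tail bounds and~(\ref{eq:equiv}) give
\[
\limsup_{m\to\infty}m^{-3/2}\ln\PP\big(D\geq\E[D]+z\big)\leq-2\sqrt{\beta_1\beta_2z'}.
\]
Now let $z'\uparrow z$.

\emph{Step 4: lower bound in~(\ref{eq:ld1}).} Choose $r_1,r_2>0$ and $0<\gamma<1$ with $(1-\gamma)r_1r_2>z$. Consider the two events in~(\ref{eq:ext}), with $r=r_1$ and $r=r_2$ respectively. Consider also the event that the top eigenvector of $\rho$ and the bottom eigenvector of $\sigma$ have squared overlap at least $1-\gamma$. The three events are independent, and the third has probability $\gamma^{m-1}$. On their intersection,
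\[
J\geq(1-\gamma)\lambda_{\max}\ln\frac\eta{\min_iu_i'}\geq(1-\gamma)r_1r_2-o(1).
\]
By~(\ref{eq:ext}) and~(\ref{eq:equiv}),
\[
\liminf_{m\to\infty}m^{-3/2}\ln\PP\big(D\geq\E[D]+z\big)\geq-(\beta_1r_1+\beta_2r_2).
\]
The infimum of $\beta_1r_1+\beta_2r_2$ over $r_1r_2>z$ is $2\sqrt{\beta_1\beta_2z}$, also when $\beta_2=0$. This proves~(\ref{eq:ld1}).\qed

\end{document}
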